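\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,algorithm,algpseudocode}
\title{Generalized $k$-Means in GLMs Is Approximable with Two Coefficients but Not with Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\qed{\hfill$\diamondsuit$}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\begin{document}
\maketitle

\begin{abstract}
Generalized $k$-means groups generalized linear models (GLMs) by their likelihood and selects the number of clusters by minimizing a generalized information criterion (GIC). We determine how well this minimum can be approximated in polynomial time when $N$ objects share a design and $q$ coefficients are clustered. If $q=2$, it can be approximated within $1+\epsilon$ for every data set. If $q=3$, no constant ratio is possible unless ${\rm NP}\subseteq{\rm BPP}$. Under the randomized exponential time hypothesis, the ratio is then at least of order $\log N/(\log\log N)^3$, so the ratio $1+\log N$ of a greedy method is nearly optimal. The lower bound holds in Poisson loglinear models, and with $q=4$ it holds for AIC and BIC themselves. It shows that Bregman clustering in fixed dimension has no constant-factor approximation, even with a constant factor more clusters. The main step is a nearly optimal hardness theorem for covering points in the plane by axis-parallel rectangles.
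\end{abstract}

\section{Introduction}
\label{sec:introduction}

Generalized $k$-means can group statistical models as well as points. Zhang and Lin~\cite{zhang2020} developed this idea for GLMs. They measured dissimilarity by a likelihood ratio, allowed each object to keep its own intercept, and chose the number of clusters by GIC. Their application grouped state-level COVID-19 counts by two coefficients of a loglinear model. Their estimator is defined through the best partition for each $k$, and their theory allows $k$ to grow. Their algorithm, however, is a local reassignment rule. This leaves a basic question. Can any efficient algorithm find a partition whose GIC is close to the minimum?

When the objects share a design, this is a $k$-means problem for a Bregman divergence in $\mathbb R^q$~\cite{banerjee2005}. For $q=1$ it is solved by dynamic programming~\cite{nielsen2014}. For the squared Euclidean distance, which corresponds to normal data, there is an approximation scheme in every fixed dimension~\cite{cohenaddad2019,friggstad2019}. One might therefore expect every GLM with a few coefficients to be tractable.

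Much less is known for other divergences. Most guarantees assume that the divergence is within a constant factor of a quadratic form~\cite{ackermann2010,lucic2016}. An exception is the $O(\log N)$ approximation for the Kullback--Leibler divergence between unrestricted distributions~\cite{chaudhuri2008}. The problem is NP-hard for almost every divergence~\cite{ackermann2011}, and the Kullback--Leibler case is APX-hard when the dimension is unbounded~\cite{cicalese2018}. The survey~\cite{blomer2016} records that no approximation algorithm was known for general Bregman divergences.

We show that the answer changes abruptly between two and three coefficients. With two coefficients, $(1+\epsilon)k$ clusters can be found that fit as well as the best $k$ clusters, up to any prescribed tolerance. With three coefficients, under standard complexity assumptions, no efficient algorithm achieves this even with $k(\log N)^{1-\epsilon}$ clusters. The best approximation ratio for GIC jumps from $1+\epsilon$ to $(\log N)^{1-o(1)}$. The lower bound, Theorem~\ref{thm:main}, is our main result.

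Its proof passes through the problem of covering $N$ points in the plane by the fewest members of a given family of axis-parallel rectangles. This problem has a logarithmic approximation~\cite{bronnimann1995}, and Pach and Tardos~\cite{pach2013} showed that the usual method based on $\epsilon$-nets cannot do better. The strongest earlier hardness result that we know for it is APX-hardness~\cite{chan2014}. Nearly logarithmic hardness was known for abstract set systems in which two sets share at most one element~\cite{kumar2000}, but those systems do not come with a geometric realization. We obtain nearly logarithmic hardness for rectangles by labeling a fixed family of rectangles at random with the nodes of a hard hypergraph.

Several ingredients are borrowed. The family of rectangles is of the kind used in~\cite{pach2013}. The random labeling is analyzed by hypergraph containers~\cite{balogh2015,saxton2015}, in the form due to Campos and Samotij~\cite{campos2024}. Containers were previously used for lower bounds on $\epsilon$-nets by Balogh and Solymosi~\cite{balogh2018}. The algorithm for two coefficients adapts the analysis of local search by planar separators~\cite{mustafa2010,cohenaddad2015,bandyapadhyay2016}.

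Section~\ref{sec:method} defines the problem and the algorithms. Section~\ref{sec:properties} proves the lower and upper bounds. Section~\ref{sec:application} gives consequences, and Section~\ref{sec:discussion} discusses limitations.

\section{Method}
\label{sec:method}

\subsection{Generalized $k$-Means with a Common Design}

Object $i\in\{1,\dots,N\}$ has independent responses $y_{i1},\dots,y_{id}$. They are observed at design points $x_1,\dots,x_d\in\mathbb R^q$ with known offsets $o_1,\dots,o_d$. We consider two models. The first is a GLM with cumulant function $b$, prior weights $w_i>0$, and canonical parameters
\begin{equation}
\label{eq:glm}
o_j+x_j^\top\beta_i.
\end{equation}
For it, put $A(\beta)=\sum_jb(o_j+x_j^\top\beta)$ and $T_i=\sum_jy_{ij}x_j$. The second is the Poisson loglinear model with free intercepts,
\begin{equation}
\label{eq:loglinear}
\log{\rm E}(y_{ij})=\alpha_i+o_j+x_j^\top\beta_i,
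\end{equation}
which is an unsaturated clustering problem in the terminology of~\cite{zhang2020}. For it, put $w_i=\sum_jy_{ij}>0$, $T_i=\sum_jy_{ij}x_j/w_i$, and $A(\beta)=\log\sum_j\exp(o_j+x_j^\top\beta)$.

In both models the negative loglikelihood of object $i$, minimized over $\alpha_i$ if it is present, is $w_i\{A(\beta)-T_i^\top\beta\}$ plus a constant. We assume that the design has full rank, so that $A$ is strictly convex, and that each likelihood is bounded. Subtracting the infimum gives the loss
\begin{equation}
\label{eq:loss}
\ell_i(\beta)=w_i\{A(\beta)-T_i^\top\beta+A^*(T_i)\}\ge0,
\end{equation}
where $A^*$ is the convex conjugate of $A$. This is $w_i$ times the Bregman divergence, generated by $A^*$, from $T_i$ to $\nabla A(\beta)$.

The deviance of a cluster $C$ is $D(C)=2\inf_\beta\sum_{i\in C}\ell_i(\beta)$. The deviance $D({\cal C})$ of a partition is the sum over its clusters. It is the likelihood ratio statistic for the clustered model against separate fits. Let $D_k$ be its minimum over partitions with at most $k$ clusters.

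\subsection{Generalized Information Criterion}

For a penalty $\lambda>0$, define
\[
{\rm GIC}({\cal C})=D({\cal C})+\lambda|{\cal C}|.
\]
Up to an additive constant, this is the criterion of~\cite{zhang2020}. AIC has $\lambda=2q$, and BIC has $\lambda=q\log(Nd)$. A fixed dispersion parameter multiplies $\lambda$. An algorithm has {\it ratio} $\rho$ if it returns a partition whose GIC is at most $\rho$ times the minimum. A randomized algorithm must succeed with probability at least $2/3$.

The dimension $q$ is fixed. The design, offsets, responses, and penalty are the input. In the lower bounds they are rational numbers written in binary. In the upper bounds we count arithmetic operations, evaluations of $A$, and fits of the model to a given cluster. Each fit is a convex problem in $q$ variables.

\subsection{Algorithms}

For $q=2$ we use local search over a finite set of candidate coefficients. For a finite set $S$ of coefficient vectors, write
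\[
F(S)=2\sum_{i=1}^N\min_{\beta\in S}\ell_i(\beta).
\]
The integer $a=O(\epsilon^{-2})$ below is specified in the proof of Theorem~\ref{thm:plane}.

\begin{algorithm}[H]
\caption{\label{alg:local}Generalized $k$-means with two coefficients}
\begin{algorithmic}[1]
\Statex{{\bf Input}: the data, $k\le N$, $\epsilon\in(0,1]$, and a tolerance $\eta>0$}
\State Put $r=2+\lceil18/\epsilon\rceil$. List the nonempty sets $\{i:T_i\in K\}$, where $K$ is an intersection of at most $r$ open or closed half-planes.
\State Fit each listed set to within $\eta/(3N)$ of its deviance. Let ${\cal B}$ be the set of fitted coefficients.
\State Put $k'=\min\{\lfloor(1+\epsilon)k\rfloor,|{\cal B}|\}$. Choose $S\subseteq{\cal B}$ of size $k'$ that contains the fit to all objects.
\State Repeat $\lceil N\log(3+3D_1/\eta)\rceil$ times: replace $S$ by a minimizer of $F(S')$ over $S'\subseteq{\cal B}$ with $|S'|=k'$ and $|S'\setminus S|\le2a^2$.
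\State Assign each object to its best member of $S$, and output the partition.
\end{algorithmic}
\end{algorithm}

For general $q$ we use the greedy method of set covering. Among the objects not yet assigned, it finds a nonempty set $C$ minimizing $\{D(C)+\lambda\}/|C|$, makes $C$ a cluster, and repeats.

\section{Computational Properties}
\label{sec:properties}

The lower bound has three steps. We construct a hard hypergraph with small edges, transfer it to rectangles in the plane, and encode the rectangles in a GLM. The upper bounds follow in Section~\ref{subsec:upper}.

\subsection{A Hard Hypergraph}

We use the following standard consequence of the PCP theorem and the parallel repetition theorem~\cite{arora1998,raz1998}. The regular version is in~\cite{feige1998}.

\medskip\noindent
{\bf Label cover.} {\it There is an absolute integer constant $c$ with the following property. Given a 3SAT formula with $\nu\ge2$ clauses and an integer $Q\ge2$, one can construct in time $\nu^{O(\log Q)}$ a regular bipartite graph, an alphabet of size $Q^c$, and a nonempty set of accepted pairs of letters for each edge. If the formula is satisfiable, some assignment of letters to the vertices is accepted on every edge. Otherwise, every assignment is accepted on at most a fraction $Q^{-3}$ of the edges.}
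\medskip

The usual construction is regular on each side. Replicating the two sides to equal size, and joining all copies of adjacent vertices, makes it regular without changing the optimal fraction.

A {\it hitting set} of a hypergraph is a set of nodes that meets every hyperedge. The next lemma is a variant of the reduction of Lund and Yannakakis~\cite{lund1994}. For hyperedges of constant size, sharper gaps are known~\cite{dinur2005}. We need a gap nearly equal to the hyperedge size, together with a number of nodes that grows slowly with that size.

\begin{lem}
\label{lem:hypergraph}
A formula with $\nu$ clauses and a prime $Q>32$ determine a hypergraph on a set $W$, with $Q^2\le|W|\le\nu^{O(\log Q)}$, whose hyperedges are nonempty and have size at most $t=O(Q\log Q)$. Hyperedges can be recognized in time $\nu^{O(\log Q)}$. If the formula is satisfiable, there is a hitting set of size $|W|/Q$. Otherwise, every hitting set has size greater than $|W|/16$.
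\end{lem}

\noindent
{\bf Proof.} Identify the alphabet with $\mathbb F_Q^c$. A node is a triple $(v,g,g_0)$, where $v$ is a vertex, $g\in\mathbb F_Q^c$, and $g_0\in\mathbb F_Q$. It {\it catches} the letter $\sigma$ at $v$ if $g^\top\sigma+g_0=0$. For a uniformly chosen node at $v$, the events of catching different letters are pairwise independent and have probability $1/Q$.

Put $t=2\lceil2Q(c\log Q+1)\rceil$. For every edge $vv'$, declare a set of at most $t$ nodes at $v$ and $v'$ to be a hyperedge if, for every accepted pair $(\sigma,\sigma')$, it catches $\sigma$ at $v$ or $\sigma'$ at $v'$. If an assignment is accepted everywhere, the nodes that catch its letters form a hitting set of size $|W|/Q$.

Suppose that the formula is unsatisfiable, and let $X\subseteq W$ have size at most $|W|/16$. Call $v$ {\it light} if $X$ contains at most a quarter of the nodes at $v$. At most a quarter of the vertices are not light. By regularity, at least half of the edges have two light ends.

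Call $\sigma$ {\it plausible} at a light vertex $v$ if $X$ contains at least half of the nodes that catch $\sigma$ at $v$. For a uniform node at $v$, the indicator of catching a plausible letter has covariance at least $1/(4Q)$ with the indicator of $X$. The catching indicators are uncorrelated with variances at most $1/Q$, and the indicator of $X$ has variance at most $1/4$. By Bessel's inequality, at most $4Q$ letters are plausible at $v$.

If every edge with two light ends accepted a pair of plausible letters, then choosing plausible letters at random would satisfy an expected fraction at least $1/(32Q^2)>Q^{-3}$ of the edges. Hence some edge $vv'$ with light ends accepts no such pair.

Draw $t/2$ independent nodes at $v$, and discard those in $X$. A given implausible letter is caught by none of the remaining nodes with probability at most $\{1-1/(2Q)\}^{t/2}<Q^{-c}$. Thus some $t/2$ or fewer nodes outside $X$ catch all implausible letters at $v$. The same holds at $v'$. Together these nodes form a hyperedge disjoint from $X$. \qed

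\subsection{Covering by Rectangles}

A set is {\it independent} in a hypergraph if it contains no hyperedge. The next lemma is a form of the hard-core container lemma of Campos and Samotij~\cite{campos2024}. We include its short proof.

\begin{lem}
\label{lem:container}
Consider a hypergraph with nonempty hyperedges on a finite set $\Omega$. Let $0<p\le1/2$ and $0<\delta<1$. Let $R$ contain each element of $\Omega$ independently with probability $p$. To every independent set $S$ one can assign a set $K(S)\subseteq\Omega$ such that
\begin{enumerate}
\item[(i)] every independent set is contained in $K(S)$ for some independent $S$ with $|S|\le2p|\Omega|/\delta$;
\item[(ii)] $P\{R\cap K(S)\text{ is independent}\}\ge\exp(-2\delta p|\Omega|)$.
\end{enumerate}
\end{lem}

\noindent
{\bf Proof.} Put $\pi(S)=P(S\cup R\text{ is independent})$ and
\[
K(S)=\{\omega\in\Omega:\pi(S\cup\{\omega\})\ge(1-\delta)\pi(S)\}.
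\]
Given an independent $I$, choose $S\subseteq I$ maximal subject to $\pi(S)\le(1-\delta)^{|S|}$. The empty set satisfies this constraint. Maximality gives $I\subseteq K(S)$. Since $\pi(S)\ge P(R=\emptyset)\ge e^{-2p|\Omega|}$, we obtain (i).

For (ii), condition on the event that $S\cup R$ is independent, and reveal $R\cap K(S)$ one element at a time. The event is decreasing in $R$, so the conditional probability $u_\omega$ that the next element $\omega$ belongs to $R$ is at most $p$. Its mean is $p\,\pi(S\cup\{\omega\})/\pi(S)\ge(1-\delta)p$.

For $0\le u\le p$, convexity bounds the Kullback--Leibler divergence of ${\rm Bernoulli}(u)$ from ${\rm Bernoulli}(p)$ by $(1-u/p)\log\{1/(1-p)\}\le2(p-u)$. By the chain rule, the conditional law of $R\cap K(S)$ has divergence at most $2\delta p|\Omega|$ from its unconditional law. The conditional law is supported on independent sets. Its divergence is therefore at least $-\log P\{R\cap K(S)\text{ is independent}\}$. \qed

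\begin{thm}
\label{thm:rectangles}
There is a randomized algorithm with the following property. Given a formula with $\nu$ clauses and a prime $Q>32$, it chooses $N\ge Q$ with
\begin{equation}
\label{eq:size}
\log N=O(Q\log^2Q\,\log\nu).
\end{equation}
In time $N^{O(1)}$, it outputs a number $\tau_0\ge1$, at most $N$ points, and at most $N$ axis-parallel rectangles that together cover the points. All coordinates are integers in $[0,N]$. Let $\tau$ be the least number of these rectangles that cover the points. With probability at least $0.9$, we have $\tau\le\tau_0$ if the formula is satisfiable, and $\tau\ge Q\tau_0/1024$ otherwise.
\end{thm}

\noindent
{\bf Proof.} {\it Construction.} Take $W$ and $t$ from Lemma~\ref{lem:hypergraph}, and put
\[
L=2t,\quad m=|W|+1,\quad\delta=\frac1{64mL^2},\quad\gamma=\frac1{(100m^2L)^2},\quad p=\frac{\delta\gamma}2.
\]
Let $M$ be an integer with $2/p\le M\le\nu^{O(\log Q)}$ that also exceeds the running time in Lemma~\ref{lem:hypergraph}. Put $V=M^{L+1}$ and $N=M^{2L}$. Then~\eqref{eq:size} holds.

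A grid point is a pair $z=(\xi,\zeta)$ of strings in $\{0,\dots,M-1\}^L$, placed at
\[
\Big(\sum_l\xi_lM^{L-l},\ \sum_l\zeta_lM^{l-1}\Big).
\]
A {\it cell of level} $l\in\{1,\dots,L\}$ is obtained by fixing $\xi_1,\dots,\xi_l$ and $\zeta_l,\dots,\zeta_L$. These are the leading digits of both coordinates, so a cell is the set of grid points in an axis-parallel rectangle. Each level partitions the grid into $V$ cells of equal size.

Give every cell an independent uniform label from $W\cup\{*\}$, where $*$ means blank. Call a sequence of $L$ labels {\it valid} if its nonblank entries form a hyperedge. Output the rectangles of the nonblank cells, the grid points whose $L$ cells carry a valid sequence, and $\tau_0=2LV/Q$.

{\it Satisfiable formulas.} The cells whose labels lie in a hitting set cover all output points. For a hitting set of size $|W|/Q$, their number is binomial with mean at most $LV/Q$. It exceeds $\tau_0$ with probability at most $e^{-LV/(3Q)}<0.1$.

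From now on the formula is unsatisfiable. A cover may depend on the labels, and there are too many possible covers for a direct union bound. We take the union bound over containers instead.

{\it An auxiliary hypergraph.} Let $\Omega$ be the set of all pairs (cell, label), so that $|\Omega|=mLV$. For every grid point $z$ and every valid sequence, form a hyperedge on $\Omega$ by pairing the $L$ cells of $z$ with the entries of the sequence. We say that it lies {\it over} $z$. This hypergraph does not depend on the random labels.

Call $K\subseteq\Omega$ {\it rich} if it omits at most $V/4$ blank pairs and at most $|W|LV/128$ nonblank pairs. We claim that every rich $K$ satisfies
\begin{equation}
\label{eq:rich}
P(R\cap K\text{ is independent})\le\exp\{-pV/(16L)\},
\end{equation}
where $R$ is as in Lemma~\ref{lem:container}.

A uniform grid point lies in a given cell with probability $1/V$. By Markov's inequality, at least half of the grid points $z$ are {\it good} in the following sense. Among the pairs whose cell contains $z$, the set $K$ omits no blank pair and at most $|W|L/32$ nonblank pairs.

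For a good $z$, at most $|W|/16$ nodes are omitted at more than $t$ of its levels. By Lemma~\ref{lem:hypergraph}, some hyperedge on $W$ avoids these nodes. It has at most $t$ nodes, and each is available at $t$ or more levels. Assign them to distinct available levels, and leave the other levels blank. This gives a hyperedge $e(z)\subseteq K$ over $z$.

Janson's inequality~\cite[Theorem 2.14]{janson2000} bounds the probability that $R$ contains none of the sets $e(z)$ by $\exp\{-\mu^2/(2\Delta)\}$. Here $\mu=\sum_zp^L$ and $\Delta=\sum_{z,z'}p^{|e(z)\cup e(z')|}$. The sums run over good points, and the second includes all ordered pairs with $e(z)\cap e(z')\ne\emptyset$, including $z=z'$.

The levels at which two grid points share a cell form an interval. Two independent uniform grid points share their cells at levels $l,\dots,l+h-1$ with probability
\[
M^{-(l+h-1)}M^{-(L-l+1)}=\frac1{VM^{h-1}}.
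\]
At least half of the points are good, and $Mp\ge2$. Therefore
\[
\frac\Delta{\mu^2}\le4\sum_{l=1}^L\sum_{h\ge1}\frac{p^{-h}}{VM^{h-1}}\le\frac{8L}{pV},
\]
which proves~\eqref{eq:rich}.

{\it The containers.} Let ${\cal K}$ consist of the sets $K(S)$ of Lemma~\ref{lem:container} with $S$ independent and $|S|\le2p|\Omega|/\delta=\gamma|\Omega|$. We have $2\delta p|\Omega|=pV/(32L)$. Thus part (ii) of that lemma and~\eqref{eq:rich} show that no member of ${\cal K}$ is rich. Moreover,
\[
\log|{\cal K}|\le\gamma|\Omega|\log(e/\gamma)\le2\sqrt\gamma\,|\Omega|=\frac V{50m}.
\]

Call a pair in $\Omega$ {\it realized} if its cell receives its label. Fix $K\in{\cal K}$. If $K$ omits more than $V/4$ blank pairs, the probability that none of them is realized is at most $e^{-V/(4m)}$. Otherwise, $K$ omits more than $|W|LV/128$ nonblank pairs. The number of these that are realized is a sum of independent indicators, one for each cell, with mean at least $LV/256$. It is below $LV/512$ with probability at most $e^{-LV/2048}\le e^{-V/(4m)}$.

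Consequently, with probability at least $1-e^{-V/(5m)}>0.9$, every $K\in{\cal K}$ omits either a realized blank pair or at least $LV/512$ realized nonblank pairs.

{\it The size of a cover.} On this event, consider any cover. Let $I$ be the set of realized pairs whose cells are not used in the cover. It contains every realized blank pair. It is independent, because a hyperedge in $I$ over $z$ would make $z$ an uncovered output point. Hence $I\subseteq K$ for some $K\in{\cal K}$. This $K$ omits no realized blank pair, so it omits at least $LV/512$ realized nonblank pairs. Their cells are distinct and belong to the cover. Thus $\tau\ge LV/512=Q\tau_0/1024$. \qed

\subsection{Three or More Coefficients}

In a GLM, the coefficient vector of a cluster is unrestricted. To encode a covering problem, we must make every coefficient vector behave like one of the given rectangles. We do this with extra design points at which all responses are zero.

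\begin{lem}
\label{lem:glm}
Let $N\ge2$ points, possibly repeated, be covered by at most $N$ axis-parallel rectangles, with all coordinates integers in $[0,N]$. In polynomial time one can construct data for~\eqref{eq:loglinear} with $q=3$, one object for each point, and a penalty $\lambda\ge1$, such that
\begin{enumerate}
\item[(i)] a partition whose clusters each lie in a single rectangle has deviance at most $\lambda$;
\item[(ii)] a cluster that lies in no single rectangle has deviance at least $2^N\lambda$.
\end{enumerate}
With $q=4$, the same holds with responses in $\{0,1\}$ and any prescribed $\lambda\in[1,N]$, which may depend on $N$ and $d$. In that case the model may be~\eqref{eq:loglinear}, or the Poisson or logistic case of~\eqref{eq:glm}.
\end{lem}

\noindent
{\bf Proof.} Put $B=N(9+12N2^N)$. We start with the usual passage from rectangles to half-spaces in $\mathbb R^4$~\cite{pach2013,chan2014}. To point $i=(\xi,\zeta)$ and rectangle $f=[\xi^-,\xi^+]\times[\zeta^-,\zeta^+]$, assign
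\[
a_i=(B^{\xi},B^{N-\xi},B^{\zeta},B^{N-\zeta})^\top,\qquad
b_f=(B^{-\xi^+},B^{\xi^--N},B^{-\zeta^+},B^{\zeta^--N})^\top.
\]
Then $a_i^\top b_f\le4$ if $i\in f$, and $a_i^\top b_f\ge B$ otherwise.

Let ${\cal P}={\rm conv}\{b_f\}+[0,\infty)^4$ and $h(u)=\min_fu^\top b_f$. The facet inequalities of ${\cal P}$ have the form $u^\top\theta\ge h(u)$, where $u\ge0$ and the coordinates of $u$ sum to one. Let ${\cal U}$ be the set of these normals. It contains the four unit vectors. Since the dimension is four, it has polynomial size and can be computed in polynomial time.

Every $\theta\in{\cal P}$ dominates $b_f/N$ for some $f$. For this $f$,
\begin{equation}
\label{eq:dominate}
a_i^\top\theta\ge B/N\qquad\text{for all }i\notin f.
\end{equation}

We shall construct data and a number $s$, with $12Ns\le\lambda\le24Ns$, that have two properties.
\begin{enumerate}
\item[(a)] For every $f$ there is a $\beta$ with $\ell_i(\beta)\le6s$ for all $i\in f$.
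\item[(b)] For every $\beta$ there is a $\theta\in{\cal P}$ with $\ell_i(\beta)\ge s(a_i^\top\theta-9)$ for all $i$.
\end{enumerate}
Property (a) gives (i). By (b) and~\eqref{eq:dominate}, a cluster in no single rectangle has deviance at least $2s(B/N-9)=24Ns2^N\ge2^N\lambda$. This gives (ii).

{\it Three coefficients.} Put $w_i=\|a_i\|_1$ and $u_i=a_i/w_i$ for $i\le N$. List ${\cal U}$ as $u_{N+1},\dots,u_d$. Take $s=d\max_iw_i$ and $\lambda=12Ns$. Let $x_j$ consist of the first three coordinates of $u_j$, and let $o_j=sh(u_j)$. Object $i$ has the integer count $w_i$ at design point $i$ and zero elsewhere.

Up to a constant, its loss is $\tilde\ell_i(\beta)=-w_i\log\pi_i(\beta)\ge0$, where
\[
\pi_j(\beta)=\exp\{o_j+x_j^\top\beta-A(\beta)\}.
\]
Every affine function of $x_j$ is a linear function of $u_j$, and conversely. Given $f$, we can therefore choose $\beta$ so that $\pi_j(\beta)$ is proportional to $\exp[s\{h(u_j)-u_j^\top b_f\}]$. Each of these exponentials is at most one. Hence, for $i\in f$,
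\[
\tilde\ell_i(\beta)\le s\,a_i^\top b_f+w_i\log d\le5s.
\]
Every point lies in a rectangle, so $0\le\inf\tilde\ell_i\le5s$. This proves (a).

Given any $\beta$, write $A(\beta)-x_j^\top\beta=s\,u_j^\top\theta$. The inequalities $\pi_j(\beta)\le1$ for $j>N$ say exactly that $\theta\in{\cal P}$. Also,
\[
\tilde\ell_i(\beta)=s\{a_i^\top\theta-h(a_i)\}\ge s(a_i^\top\theta-4).
\]
Subtracting the infimum proves (b).

{\it Four coefficients.} The number $d$ below does not depend on $\lambda$. Choose a power of two $s\in[\lambda/(24N),\lambda/(12N)]$. Put $H_0=\lceil\log(d/s)\rceil$ and $H=H_0\max_i\|a_i\|_1$. Take one design point for each object and one for each $u\in{\cal U}$, with linear predictors
\[
\psi_i(\beta)=-H_0-s\,a_i^\top\beta,\qquad\psi_u(\beta)=-H_0+H\{h(u)-u^\top\beta\}.
\]
In model~\eqref{eq:loglinear}, add a design point with $x=0$ and offset zero. Object $i$ has weight one, response one at design point $i$, and response zero elsewhere. Up to a constant, its loss is $\tilde\ell_i(\beta)=A(\beta)+s\,a_i^\top\beta$.

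In the three models, $A$ equals $\log(1+\sum_je^{\psi_j})$, $\sum_je^{\psi_j}$, and $\sum_j\log(1+e^{\psi_j})$, respectively. In each case,
\[
\max\{0,\max_j\psi_j\}\le A\le\sum_je^{\psi_j}.
\]
Thus $A(b_f)\le de^{-H_0}\le s$, and $\tilde\ell_i(b_f)\le5s$ for $i\in f$.

Given $\beta$, let $v=\max[0,\max_{u\in{\cal U}}\{h(u)-u^\top\beta\}]$. Then $\theta=\beta+v(1,1,1,1)^\top$ belongs to ${\cal P}$, and
\[
\tilde\ell_i(\beta)\ge\max\{0,Hv-H_0\}-sv\|a_i\|_1+s\,a_i^\top\theta\ge s(a_i^\top\theta-1).
\]
The last step holds because $H\ge s\|a_i\|_1$, so the sum of the first two terms is smallest at $v=H_0/H$. Hence $-s\le\inf\tilde\ell_i\le5s$, and (a) and (b) follow. \qed

\medskip
The randomized exponential time hypothesis states that 3SAT on $n$ variables has no bounded-error randomized algorithm with running time $2^{o(n)}$.

\begin{thm}
\label{thm:main}
For model~\eqref{eq:loglinear} with any fixed $q\ge3$, no randomized polynomial-time algorithm approximates the minimum GIC with ratio $\rho$ in any of the following cases:
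\begin{enumerate}
\item[(i)] $\rho$ is a constant, unless ${\rm NP}\subseteq{\rm BPP}$;
\item[(ii)] $\rho=(\log N)^{1-\epsilon}$ for a fixed $\epsilon\in(0,1)$, unless every problem in ${\rm NP}$ has a randomized quasi-polynomial-time algorithm;
\item[(iii)] $\rho=c_0\log N/(\log\log N)^3$ for all large $N$, where $c_0>0$ is an absolute constant, unless the randomized exponential time hypothesis fails.
\end{enumerate}
In the same cases, no such algorithm, given $k$, returns at most $\rho k$ clusters with deviance at most $2^{N-2}(D_k+1)$.

For $q\ge4$, these conclusions hold for AIC and for BIC, with responses in $\{0,1\}$. They also hold for the Poisson and logistic cases of~\eqref{eq:glm}.
\end{thm}

\noindent
{\bf Proof.} Given a formula, apply Theorem~\ref{thm:rectangles} with a prime $Q>32$ for which $\rho\le Q/4096$. We choose $Q$ below. If no point is output, accept. Otherwise, repeat points until there are exactly $N$, and apply Lemma~\ref{lem:glm}. Run the assumed algorithm, with $k=\lfloor\tau_0\rfloor$ if it requires $k$. Accept if it returns fewer than $Q\tau_0/1024$ clusters, each lying in a single rectangle.

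An unsatisfiable formula is accepted with probability at most $0.1$. For a satisfiable formula, with probability at least $0.6$, we have $\tau\le\tau_0$ and the algorithm succeeds. By Lemma~\ref{lem:glm}(i), we then have $D_k\le\lambda$, and the minimum GIC is at most $2\tau_0\lambda$. Under either guarantee, the output has at most $2\rho\tau_0<Q\tau_0/1024$ clusters and deviance below $2^N\lambda$. By Lemma~\ref{lem:glm}(ii), each cluster lies in a rectangle, so the formula is accepted. Repetition decides 3SAT with bounded error in time $N^{O(1)}$.

It remains to choose $Q$ by using~\eqref{eq:size}. In case (i), take a large constant. Then $N$ is polynomial in $\nu$.

In case (ii), take $Q$ of order $(\log\nu)^{2/\epsilon}$. Then $\log N=O(Q^{1+\epsilon})$, so $N$ is quasi-polynomial and $\rho=o(Q)$.

In case (iii), take $Q$ of order $\nu^{1/4}$. Then $\log N=O(Q\log^3Q)$. Since $x/\log^3x$ is eventually increasing, $\rho=O(c_0Q)$, which is at most $Q/4096$ for small $c_0$. A formula on $n$ variables has $\nu=O(n^3)$ distinct clauses, so the running time is $2^{o(n)}$.

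For $q=4$, use the second part of Lemma~\ref{lem:glm}. Since $d$ is polynomial in $N$, the AIC and BIC penalties lie in $[1,N]$ for large $N$.

Finally, to increase $q$ by one, append a zero coordinate to every design point. Add one design point equal to the new unit vector, with offset zero and all responses zero. Letting the new coefficient tend to $-\infty$ is optimal for every object, so all deviances are unchanged. \qed

\subsection{Upper Bounds}
\label{subsec:upper}

The standard analysis of the greedy method shows that Theorem~\ref{thm:main} is nearly sharp.

\begin{prop}
\label{prop:greedy}
For every fixed $q$, the greedy method can be carried out in $N^{O(q)}$ steps and has ratio $1+\log N$.
\end{prop}

\noindent
{\bf Proof.} Let $U$ be the set of unassigned objects, and let $r^*$ be the minimum of $\{D(C)+\lambda\}/|C|$ over nonempty $C\subseteq U$. For every $r>r^*$, some $C$ and $\beta$ satisfy $\sum_{i\in C}\{r-2\ell_i(\beta)\}>\lambda$. This remains true when $C$ is replaced by $\{i\in U:2\ell_i(\beta)<r\}$. By~\eqref{eq:loss}, membership in this set is an affine inequality in $(\beta,A(\beta),r)\in\mathbb R^{q+2}$. It is therefore enough to examine the $N^{O(q)}$ sets determined by an arrangement of $N$ hyperplanes.

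The ratio follows as in~\cite{chvatal1979}. Charge each object the value of $r^*$ at the time it is assigned. If $j$ members of an optimal cluster $C$ remain, then $r^*\le\{D(C)+\lambda\}/j$, because a subset of $C$ has no larger deviance. Summing over $j$ and $C$ gives the bound. \qed

\medskip
With two coefficients, planarity removes the logarithm.

\begin{lem}
\label{lem:planar}
Let $q=2$. Every finite set of coefficient vectors is the vertex set of a planar graph with the following properties for every $T\in\mathbb R^2$. Every nonempty sublevel set of $A(\beta)-T^\top\beta$ induces a connected subgraph. A vertex minimizes this function if no neighbor has a smaller value.
\end{lem}

\noindent
{\bf Proof.} By strict convexity, the points $(\beta,A(\beta))$ are the vertices of a polytope of dimension at most three. Its graph is planar, and the function is linear in these coordinates. Every vertex that is not a minimizer has a neighbor with a smaller value. The minimizers span a face, whose graph is connected. \qed

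\begin{thm}
\label{thm:plane}
If $q=2$, Algorithm~\ref{alg:local} returns at most $(1+\epsilon)k$ clusters with deviance at most $D_k+\eta$. It takes $N^{O(\epsilon^{-5})}\log(3+3D_1/\eta)$ steps.
\end{thm}

\noindent
{\bf Proof.} {\it The candidates suffice.} Choose $k$ distinct coefficient vectors with $F\le D_k+\eta/3$. After a small perturbation, each object has a unique best vector. The set of $T$ for which a given vector minimizes $A(\beta)-T^\top\beta$ is an intersection of half-planes. By Lemma~\ref{lem:planar}, one half-plane for each neighbor suffices, giving at most $6k$ half-planes in total.

Intersect these sets with a triangle that has all $T_i$ in its interior. The resulting polygons have at most $9k$ sides in total. Diagonals cut a convex polygon with $j$ sides into at most $1+j/(r-2)$ polygons with at most $r$ sides. We obtain a partition into at most $k+\epsilon k/2$ of the sets listed in Step 1. Splitting clusters does not increase deviance. Hence some $O\subseteq{\cal B}$ satisfies
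\[
|O|\le k+\epsilon k/2,\qquad F(O)\le D_k+2\eta/3.
\]
If $k'=|{\cal B}|$, we are done. Assume that $k'=\lfloor(1+\epsilon)k\rfloor$, and let $S$ be the current set.

{\it Local exchanges.} We use Frederickson's division theorem~\cite{frederickson1987} in the following form. There is an integer $a=O(\epsilon^{-2})$ such that every planar graph with $v$ vertices has vertex sets $R_1,R_2,\dots$ of size at most $a$ with two properties. First, every vertex and every edge lies in some $R_j$. Second, $\sum_j|Z_j|\le\epsilon v/16$, where $Z_j$ is the part of $R_j$ shared with the other sets.

Apply this to the graph of Lemma~\ref{lem:planar} on $S\cup O$, which has at most $4k$ vertices. For a set $J$ of indices, define
\[
S_J=\Big(S\setminus\bigcup_{j\in J}R_j\Big)\cup\bigcup_{j\in J}\big\{(O\cap R_j)\cup Z_j\big\}.
\]
Let $\beta_i^S$ and $\beta_i^O$ be best members of $S$ and $O$ for object $i$.

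Every $S_J$ contains a vector with loss at most $\max\{\ell_i(\beta_i^S),\ell_i(\beta_i^O)\}$. Indeed, if $\beta_i^S\notin S_J$, then $\beta_i^S\in R_j\setminus Z_j$ for some $j\in J$. Join it to $\beta_i^O$ by a path in the corresponding sublevel set. Either the path meets $Z_j$, or it stays in $R_j$ and $\beta_i^O\in S_J$.

If $\ell_i(\beta_i^O)<\ell_i(\beta_i^S)$, choose $j(i)$ with $\beta_i^O\in R_{j(i)}$. Then $j(i)\in J$ implies $\beta_i^O\in S_J$. Otherwise, choose $j(i)$ with $\beta_i^S\in R_{j(i)}$. Then $j(i)\notin J$ implies $\beta_i^S\in S_J$. Combining these facts with the preceding paragraph gives
\begin{equation}
\label{eq:exchange}
F(S_J)-F(S)\le2\sum_{i:\,j(i)\in J}\{\ell_i(\beta_i^O)-\ell_i(\beta_i^S)\}.
\end{equation}

{\it The number of clusters.} We have $|S_J|\le k'+\sum_{j\in J}n_j$, where
\[
n_j=|O\cap(R_j\setminus Z_j)|+|Z_j|-|S\cap(R_j\setminus Z_j)|\in[-a,a].
\]
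The integer $|O|+2\sum_j|Z_j|$ is at most $(1+\epsilon)k$, and hence at most $k'$. Therefore $\sum_jn_j\le0$.

Append ones to the list of the $n_j$ until its sum is zero, and split it into minimal zero-sum lists. Each has at most $2a$ terms. To see this, order its terms so that the partial sums stay in $(-a,a]$; minimality makes these sums distinct. Removing the appended ones partitions the indices into groups $J$ with $|J|\le2a$ and $|S_J|\le k'$. After being filled up with members of $S$, each such $S_J$ is allowed in Step 4.

The right sides of~\eqref{eq:exchange} sum over these groups to $F(O)-F(S)$, and at most $N$ of them are nonzero. Thus, while $F(S)-F(O)$ is positive, each iteration multiplies it by at most $1-1/N$. It starts below $D_1+\eta$ and ends at most $\eta/3$. The output deviance is at most $F(S)\le D_k+\eta$.

Finally, $|{\cal B}|=N^{O(r)}$, and each iteration examines $|{\cal B}|^{O(a^2)}$ sets. \qed

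\begin{cor}
\label{cor:ptas}
If $q=2$, the minimum GIC can be approximated with ratio $1+\epsilon$ in $N^{O(\epsilon^{-5})}\log(3+D_1/\lambda)$ steps, for every penalty $\lambda>0$.
\end{cor}

\noindent
{\bf Proof.} Run Algorithm~\ref{alg:local} for every $k$, with $\epsilon/2$ in place of $\epsilon$ and $\eta=\epsilon\lambda/2$. The run for $k$ has GIC at most $D_k+(1+\epsilon)\lambda k$. Keep the best run. \qed

\section{Application}
\label{sec:application}

Zhang and Lin~\cite{zhang2020} modeled daily cases with a free intercept for each state and two clustered coefficients, one for elapsed time and one for its logarithm. This is~\eqref{eq:loglinear} with $q=2$. For any fixed value of the dispersion parameter, Corollary~\ref{cor:ptas} gives an approximation scheme for their criterion. It requires no separation between clusters, no balance of cluster sizes, and no assumption that the model is correct. Their partial $R^2$ is $1-D({\cal C})/D_1$. Theorem~\ref{thm:plane} therefore matches the best partial $R^2$ of $k$ clusters, to any tolerance, with $(1+\epsilon)k$ clusters.

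The proof of Theorem~\ref{thm:plane} uses only the form~\eqref{eq:loss} and the strict convexity of $A$. It covers every two-parameter exponential family, such as the normal, gamma, and beta families with both parameters unknown. On the other hand, the instances of Lemma~\ref{lem:glm} with $q=3$ are weighted Bregman $k$-means instances in $\mathbb R^3$, with smooth generators and all data in the interior of the domain. Unless ${\rm NP}\subseteq{\rm BPP}$, there is no constant-factor algorithm for general Bregman divergences in fixed dimension, even if it may use a constant factor more clusters.

The covering problem used in the proof is of independent interest.

\begin{cor}
\label{cor:cover}
The three lower bounds of Theorem~\ref{thm:main} hold for covering $N$ points in the plane by given axis-parallel rectangles, and for covering $N$ points in $\mathbb R^4$ by given half-spaces.
\end{cor}

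\noindent
{\bf Proof.} Use Theorem~\ref{thm:rectangles} with the choices of $Q$ in the proof of Theorem~\ref{thm:main}. For half-spaces, use the points $a_i$ and the sets $\{a:a^\top b_f\le4\}$ from Lemma~\ref{lem:glm}. \qed

\section{Discussion}
\label{sec:discussion}

For generalized $k$-means with a common design, GIC can be minimized exactly with one coefficient and to within $1+\epsilon$ with two. With three or more, under the randomized exponential time hypothesis, the best ratio is logarithmic up to a factor $O((\log\log N)^3)$. The common design is needed for Corollary~\ref{cor:ptas}. Without it, simple linear regression already contains the problem of covering points by lines, which is APX-hard~\cite{kumar2000}.

These are worst-case results, and we report no numerical experiments. The exponent in Algorithm~\ref{alg:local} is too large for direct use. The hard instances have specially chosen designs and offsets, and they contain very large numbers, although of polynomial bit length. They do not show that adding a particular third covariate makes a particular data set difficult. They show that a guarantee for three or more coefficients must restrict the design, the data, or the penalty.

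Several questions remain. The factor $(\log\log N)^3$ may be removable, and the reduction may have a deterministic version. Our instances with $q=3$ use a large penalty, or equivalently a large dispersion parameter. For AIC and BIC with unit dispersion, we have settled $q=2$ and $q\ge4$, but not $q=3$.

\end{document}
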